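# The Limits of Approximation for the Swapping Problem

Claude

*Autonomous unpublished manuscript*

In the swapping problem, a vehicle that holds one object at a time must rearrange objects of several types along a shortest closed route. We study the case in which the number of types is part of the input. If objects may not be dropped on the way, we prove that the problem is NP-hard to approximate within any factor below $1+2/e-2/e^2\approx1.465$, even in the Euclidean plane. If drops are permitted, the planar problem still has no polynomial approximation scheme unless P = NP. For the extension in which a vertex may accept either of two types, we determine the approximation threshold. Unless P = NP, it is 2 in the plane, and in general metrics it is one plus the threshold of the metric traveling salesman problem. We also answer a question of Anily and Hassin by showing that, in the plane, the only additional drop points ever needed are crossings of segments between vertices.

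## 1. INTRODUCTION

Let $V$ be a finite set of vertices located in a metric space, and let $S=S_d\cup S_n$ be a set of object types. Vertex $v$ starts with an object of type $a_v$ and must end with one of type $b_v$, where type 0 stands for no object. Each type is desired as often as it is present. A vehicle of unit capacity leaves a depot empty, performs the rearrangement, and returns. The *swapping problem* of Anily and Hassin [4] asks for a shortest such *route*. We denote its length by $OPT$.

An object whose type is in $S_d$ may be unloaded at any vertex and reloaded later. This pair of operations is a *drop*. Types in $S_n$ admit no drops. A vertex may hold several objects temporarily.

The loading and unloading operations divide a route into *legs*, which we may take to be direct trips. A *supply* of type $j$ is a vertex with $(a_v,b_v)=(j,0)$, and a *demand* of type $j$ is one with $(a_v,b_v)=(0,j)$. As in [4], vertices may share a location. This is only a convenience: by Lemma 2.1, $O(|V|)$ legs suffice, so a small perturbation of the vertices preserves our hardness ratios.

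The following example shows the effect on which our main construction rests.

**Example 1.1.** *Let the points $0$ and $L$ of a line exchange objects of types 1 and 2. At each integer between them, place a supply and a demand of type $j$. If $j=1$, the vehicle can deliver its object at every such point and continue with a fresh one, so $OPT=2L$. If $j=3$ and drops are forbidden, the intermediate points require separate trips, and $OPT=4L-2$.*

**Remark 1.2.** *Suppose that every vertex is a supply or a demand. Match the supplies to demands that accept them, and draw an arc, possibly a loop, from the location of each supply to that of its demand. If the resulting digraph on the locations is connected and Eulerian, an Euler tour of it is a route without drops.*

Anily and Hassin solve an assignment problem and patch its cycles together with a tour for the traveling salesman problem (TSP). An $\alpha$-approximation for the TSP thereby gives the ratio $1+\alpha$. This is 2.5 with Christofides' algorithm, marginally less with [14], and $2+\varepsilon$ in the plane with [6]. Chalasani and Motwani [8] obtain the ratio 2 when two types are to be interchanged. The problem is polynomial on a line [2] and NP-hard on a tree [3]. The only earlier lower bounds on the ratio that we know of are inherited from the metric TSP (see, e.g., [15]). They are close to 1 and do not apply in the plane.

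In this paper we ask how much of the additive 1 in the ratio $1+\alpha$ is unavoidable. Our main result, Theorem 3.4, is that at least 0.465 of it is unavoidable in the plane when drops are forbidden, unless P = NP. Theorem 3.9 excludes a planar approximation scheme when drops are allowed. Corollary 4.8 shows that all of it is unavoidable, in the plane and in general metrics, once a vertex may accept either of two types. These lower bounds use an unbounded number of types. Before proving them, we characterize in Theorem 2.2 the Steiner-like drop points asked about at the end of [4].

The closest earlier result concerns the polychromatic TSP, in which a tour must visit color classes in a repeating cyclic order. Schibler, Suri, and Xue [18] prove that it is APX-hard in the plane. Their reduction encodes a truth assignment in the choice of the cyclic order, a choice that the swapping problem does not offer.

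Also related is the ordered TSP. Its algorithms [1, 5, 7] make an independent random choice for each pair of consecutive terminals and then pay for the vertices that are missed. Informally, our main reduction produces planar swapping instances on which independent random choices cannot be beaten efficiently. Its combinatorial part adapts the set systems of Feige [10] and the symmetric coloring game used in [11, 16]. The new ingredients are the planar realization and a parity argument, which raises the resulting bound from $1+1/e$ to $1+2/e-2/e^2$.

## 2. DROP POINTS IN THE PLANE

We regard the objects as distinguishable. A drop involves four legs. The object arrives on a loaded leg $l_1$, and the vehicle leaves on an empty leg $e_1$. Later the vehicle returns on an empty leg $e_2$, and the object leaves on a loaded leg $l_2$. The tree in the next proof is analogous to the one used by Frederickson and Guan [12].

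**Lemma 2.1.** *Let $R$ be a route such that no route of at most the same length has fewer drops. Then, for every drop, $e_1$ ends with the first loading of an object and $e_2$ begins with the final unloading of an object. In particular, $R$ has at most $|V|$ drops.*

*Proof.* Regard the legs of $R$ as a cyclic sequence. At every drop, reconnect them so that $l_2$ follows $l_1$ and $e_1$ follows $e_2$. The legs fall into cycles. Call the cycle containing the first leg of $R$ the root.

Let $C$ be another cycle, and consider the leg of $C$ that occurs earliest in $R$. Its new predecessor does not occur earlier, so it is the leg $e_1$ of some drop $d(C)$. The leg $l_1$ of this drop does occur earlier, and therefore lies in another cycle, which we call the parent of $C$. This arranges the cycles in a rooted tree.

Traverse the root. On arriving at a drop $d(C)$, unload, traverse $C$ recursively from $e_1$ to $e_2$, and reload. Omit all other drops. The loaded legs of each object are consecutive in their cycle and keep their original order, so this is a feasible route, no longer than $R$.

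By the choice of $R$, every drop is therefore $d(C)$ for the nonroot cycle $C$ that contains its empty legs. Consequently, no empty leg joins two different drops. Also $e_1\ne e_2$, since otherwise the drop could be omitted. The lemma follows. ■

**Theorem 2.2.** *Suppose that the vertices lie in the Euclidean plane and that objects of $S_d$ may be dropped anywhere. There is an optimal route with at most $|V|$ drops, each made at a vertex or at the crossing point of two nonparallel segments joining vertices.*

*Proof.* By Lemma 2.1, only finitely many sequences of operations need be considered. For each of them, the length is a continuous function of the drop points that tends to infinity with them. Thus an optimal route exists. Choose one with the fewest drops and, subject to this, with the fewest drops away from vertices.

Consider a drop at a point $z$ that is not a vertex. Its empty legs lead to vertices, so they have positive length. So do its loaded legs, because a loaded leg of length zero would join two drops of the same object, and these could be merged.

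By optimality with respect to $z$, the unit vectors along the four legs sum to zero. Four unit vectors in the plane with sum zero form two opposite pairs. If all four were collinear, we could slide $z$ along their line, at no cost, to the other end of one of its legs. This would put $z$ at a vertex or permit a merger, contrary to our choice. Hence the two pairs span different lines.

Follow any of the four legs away from $z$. If it ends at a drop that is not at a vertex, continue along the opposite leg of that drop. The direction never changes, so we eventually reach a vertex. Thus each of the four rays from $z$ contains a vertex. ■

The problem with unrestricted drop points therefore reduces to the original problem with $O(|V|^4)$ additional empty vertices.

## 3. HARDNESS IN THE PLANE

We begin with the two results from complexity theory that we use.

**Theorem 3.1** (Feige et al. [11]). *There is a constant $\gamma_0>0$ for which it is NP-hard to distinguish between the following cases for a 5-regular graph $H$. In the yes case, $H$ is 3-colorable. In the no case, every assignment of three colors leaves at least a fraction $\gamma_0$ of the edges monochromatic.*

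For an integer $\ell$, let $U=E(H)^\ell$ and $W=V(H)^\ell$. Call $u\in U$ and $w\in W$ *neighbors* if each coordinate of $w$ is an end of the corresponding coordinate of $u$. Each $u$ has $2^\ell$ neighbors, and each $w$ has $5^\ell$.

A *label* of $u$ gives a proper coloring of each of its $\ell$ edges. These labels form a set $\Sigma$ of size $q=6^\ell$. The labels of $w$ form the set $\Lambda=\{1,2,3\}^\ell$. Restriction defines a surjection $\pi_{uw}:\Sigma\to\Lambda$. A labeling *satisfies* the neighbors $u,w$ if $\pi_{uw}$ maps the label of $u$ to that of $w$.

In the yes case, permute the colors of a proper coloring separately in each coordinate. This gives $q$ labelings that satisfy all pairs of neighbors and *give each $u$ each of its labels exactly once*.

In the no case, a labeling satisfies at most a fraction $1-\gamma_0/2$ of the pairs when $\ell=1$. By Raz's parallel repetition theorem [17], for every $\gamma>0$ there is an $\ell$, independent of $H$, for which this fraction is at most $\gamma$. We always choose $\ell$ from $\gamma$ in this way.

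**Lemma 3.2.** *In the no case, choose $w$ uniformly, and choose two of its neighbors $u,u'$ uniformly and independently. Then draw sets $A,A'\subseteq\Sigma$ independently, from distributions that depend only on $u$ and on $u'$, respectively. The probability that $|A|,|A'|\le r$ and $\pi_{uw}(A)\cap\pi_{u'w}(A')\neq\emptyset$ is at most $r^2\gamma$.*

*Proof.* Label each $u$ by a random member of a sample of $A$. Label each $w$ by the projection of a random member of a sample of $A'$, taken at a random neighbor $u'$. Use arbitrary labels when the samples are empty. The expected fraction of satisfied pairs is at least $r^{-2}$ times the probability in question. ■

The next lemma allows us to examine a route one horizontal zone at a time. We write $|\Gamma|$ for the length of a curve $\Gamma$.

**Lemma 3.3.** *Let $\Gamma$ be a closed polygonal curve. Cut $[0,L]$ into intervals of length $p$, and consider any finite family of disjoint horizontal bands of height $Mp$. Each band contains a horizontal line, called a fence, such that the fences avoid the corners of $\Gamma$ and the open intervals over which $\Gamma$ crosses a fence have total length at most $|\Gamma|/M$.*

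*Proof.* A random horizontal line in a band is crossed, in expectation, at most $1/(Mp)$ times the length of $\Gamma$ in that band. Hence the fences can be chosen with at most $|\Gamma|/(Mp)$ crossings in all. ■

We call these intervals *dirty* and the others *clean*. Put $\beta=2/e-2/e^2$.

**Theorem 3.4.** *For every constant $\rho<1+\beta$, it is NP-hard to approximate within $\rho$ the swapping problem without drops in the Euclidean plane, when the number of types is part of the input.*

In the construction, each type must cross a long, thin region through one of $q$ lanes. Within its lane it can serve a prescribed sequence of points at almost no cost, as in Example 1.1. In the yes case, the lanes can be chosen so that every point is served in this way.

Fix $0<\varepsilon<1$, an integer $\kappa\ge24/\varepsilon$, and $\gamma=\varepsilon/(288\kappa^4)$.

**Construction 3.5.**

3.5.1. *Stars.* Let $I=\mathbb Z_\kappa\times\mathbb Z_2$. A *star* is a tuple $h=(w,(u_i)_{i\in I})$ in which every $u_i$ is a neighbor of $w$. For each $i$ and $u$, the number of stars with $u_i=u$ is the same constant $d$. Number these stars by $n_i(h)\in\mathbb Z_d$.

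3.5.2. *Types.* A *variable* is a triple in $I\times U\times\mathbb Z_d$. For $t\in\mathbb Z_d^I$, the variable in position $i$ of the star $h$ is
$$z_i(h,t)=(i,\ u_i,\ n_i(h)+t_i).$$
For fixed $t$, every variable occurs in exactly one star. The object types are the pairs $(z,\xi)$ of a variable $z$ and a label $\xi\in\Sigma$. Let $N$ be their number, and let $M=\lceil 2N/\varepsilon\rceil$.

3.5.3. *Vertical layout.* A *rail* is a horizontal segment over $[0,L]$. A *track* consists of two rails, indexed by $\mathbb Z_2$, at distance $\eta_1$. A *lane* consists of one track $(h,c)$ for each star $h$ and each $c\in\mathbb Z_\kappa$, with gaps of height $\eta_2$ between consecutive tracks. There are $q$ lanes, stacked upward from height 0 with gaps of height $\eta_3$. In all, there are $N/2$ tracks.

3.5.4. *Horizontal layout.* We divide $[0,L]$ into periods, each period into slots, each slot into windows, each window into blocks, and each block into steps. With $\eta_k=Mp_k$ for $k=1,2,3$, the lengths are defined successively as follows.

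| Interval | Length |
|---|---|
| step | $p_1=M$ |
| block | $M\eta_1$ |
| window | $p_2$, made of one block for each function $f:\Lambda\to\mathbb Z_2$ |
| slot | $MN\eta_2$ |
| period | $p_3$, made of one slot for each pair $(t,g)$ with $t\in\mathbb Z_d^I$, $g:\Lambda\to\mathbb Z_\kappa$ |
| $[0,L]$ | $L=2Mq\eta_3$ |

3.5.5. *Rails of a type.* Consider a block $f$ in a slot $(t,g)$, and a type $(z,\xi)$. Write $z=z_i(h,t)$ with $i=(i',i'')$, and let $\zeta=\pi_{u_iw}(\xi)$. In every lane, the type is *assigned* over this block to
$$\text{rail } i''+f(\zeta)\ \text{ of track }\ (h,\ i'+g(\zeta)).$$

3.5.6. *Vertices.* A *site* is a point of a rail with abscissa in $\mathbb Z+\frac12$. At each site, put a supply and a demand of every type assigned to the rail there. Half of the types also have a supply at $(0,0)$ and a demand at $(L,0)$. The other half have a supply at $(L,0)$ and a demand at $(0,0)$. These two points are the *terminals*, and the depot is at $(0,0)$.

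Since the projections are surjective, every site holds some vertices and must be visited. For fixed $\varepsilon$, the instance has polynomial size. A lane has height at most $N\eta_2$, and the whole layout has height at most $2q\eta_3$.

**Lemma 3.6.** *In the yes case, $OPT\le(1+\varepsilon)NL$.*

*Proof.* Associate the $q$ lanes with the $q$ satisfying labelings. Send the type $((i,u,n),\xi)$ through the lane whose labeling gives $u$ the label $\xi$. It is relayed from terminal to terminal through all of its sites in that lane, in order. Every other supply is matched to the demand of its type at its own site.

Fix a lane, a slot, and a star. The star has one type traveling in this lane for each position $i\in I$, and all of these types have the same projection $\zeta$. By 3.5.5, they occupy all $2\kappa$ rails of the star in every block. Thus every site lies on a relay path, and Remark 1.2 applies.

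Each path has horizontal length $L$. Its vertical travel is at most $\eta_1$ per block, $N\eta_2$ per slot, and $2q\eta_3$ at each terminal. The total is at most $4L/M\le\varepsilon L$. ■

For the no case, suppose that each type has been *allotted* to one lane in an arbitrary way. A rail is *exposed* over a block if none of the types assigned to it there is allotted to its lane. For a given track and slot, let $\nu(f)\in\{0,1,2\}$ be the number of its rails that are exposed over a block $f$.

Round each $\nu(f)$ up to an even integer and average over $f$. Do the same, rounding up to an odd integer. The smaller of the two averages is the *penalty* of the track in that slot. It lies in $[0,2]$.

**Lemma 3.7.** *In the no case, for every allotment, the average penalty over all tracks and all slots of a period is at least $2\beta-\varepsilon$.*

*Proof.* Let $A_\sigma(z)$ be the set of labels $\xi$ such that $(z,\xi)$ is allotted to lane $\sigma$. Choose $\sigma,h,t$ uniformly and independently. Put $A_i=A_\sigma(z_i(h,t))$ and $T=\sum_i|A_i|$. For each $z$, the $q$ sets $A_\sigma(z)$ partition $\Sigma$. Hence $\mathbb E[T]=2\kappa$.

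Say that there is a *collision* if $T\le6\kappa$ and the sets $\pi_{u_iw}(A_i)$ are not pairwise disjoint. Given $h$, the third coordinates of the variables $z_i(h,t)$ are independent and uniform. Lemma 3.2 therefore applies to each lane and each pair of positions, and a collision has probability at most $2\kappa^2(6\kappa)^2\gamma=\varepsilon/4$.

Suppose that $T\le6\kappa$ and there is no collision. Then every projected label $\zeta$ comes from a single position. If $r$ distinct projected labels are sent to the track $(h,c)$, a uniform $f$ sends them to independent uniform rails. For $r=0$, both rails are exposed. For $r\ge1$, one rail is exposed with probability $2^{1-r}$, and otherwise none is. The penalty is thus the nonincreasing function
$$\psi(0)=2,\qquad \psi(r)=\min\{1,\,2^{2-r}\}\quad(r\ge1).$$

For a uniform $g$, the number $r$ is binomial with at most $T$ trials and success probability $1/\kappa$. The binomial distribution with $T$ trials is within total variation distance $T/\kappa^2\le6/\kappa$ of the Poisson distribution with mean $T/\kappa$. So the penalty, averaged over $g$, is at least $\varphi(T/\kappa)-\varepsilon/2$, where
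$$\varphi(\mu)=\sum_{r\ge0}e^{-\mu}\frac{\mu^r}{r!}\psi(r)=4e^{-\mu/2}-(2+\mu)e^{-\mu}.$$

The function $\varphi$ is convex, because $\varphi''(\mu)=e^{-\mu}(e^{\mu/2}-\mu)>0$. Its tangent at $\mu=2$ is
$$\lambda(\mu)=2\beta-\left(\frac2e-\frac3{e^2}\right)(\mu-2).$$
This tangent is less than 2 for $\mu\ge0$ and negative for $\mu\ge6$. Hence, whatever the value of $T$, the penalty averaged over $g$ is at least
$$\lambda(T/\kappa)-\varepsilon/2-2\cdot\mathbf 1[\text{collision}].$$
Taking expectations, and using $\mathbb E[T/\kappa]=2$, gives the lemma. ■

**Lemma 3.8.** *In the no case, every route $\Gamma$ without drops has length at least $(1+\beta-6\varepsilon)NL$.*

*Proof.* We may assume $|\Gamma|\le2NL$. Apply Lemma 3.3 three times: to the periods and the gaps between lanes, to the windows and the gaps between tracks of a lane, and to the steps and the gaps inside tracks. In each application, the dirty intervals have total length at most $\varepsilon L$. The *zone* of a lane, track, or rail is the region between the nearest fences below and above it. The outermost zones are unbounded.

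The legs carrying type $j$ join locations of supplies of $j$ to locations of demands of $j$. They are balanced at every site, so they contain a path $P_j$ between the two terminals whose corners are sites of $j$.

Fix a clean period, and consider the open vertical slab above it. Each $P_j$ has a subcurve $Q_j$ that crosses the slab from one side to the other. This subcurve stays in the zone of one lane, and we allot $j$ to that lane.

Let $D$ consist of the parts of legs in the slab that belong to no $Q_j$. We regard $D$ as a multigraph whose nodes are the sites, with legs cut off at the sides of the slab. A leg that merely passes over a site is not incident with it. Every site has even degree in $D$. Moreover, a site on an exposed rail is not a corner of any $Q_j$, so all legs incident with it belong to $D$.

Fix a track and a clean window of the period. For $x$ not the abscissa of a site, let $m(x)$ count the legs of $D$ that cross the vertical line at $x$ within the zone of the track. No leg crosses the fences of this zone over the window, and all degrees are even. Therefore
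$$m(x)\text{ has the same parity throughout the window.}\tag{3.1}$$

Next consider a clean step of the window, and a rail of the track that is exposed over it. Suppose that $D$ crosses neither of two abscissae $x<x'$ of the step within the zone of this rail. No site of the rail can lie between them, since no leg could leave the set of such sites and they would be disconnected from the depot. Thus the uncrossed abscissae have measure at most 1. Allowing for both rails, and writing $f$ for the block containing $x$, we get
$$m(x)\ge\nu(f)\quad\text{outside a set of measure 2 in each clean step.}\tag{3.2}$$

By (3.1) and (3.2), the integral of $m$ over the window is at least $p_2$ times the penalty, less three times the measure of the set on which $m(x)<\nu(f)$. For one track, these exceptional sets have total measure at most $\varepsilon L+2L/M\le2\varepsilon L$ over all windows considered. Ignoring the dirty windows loses at most a further $2\varepsilon L$. The loss is thus at most $8\varepsilon L$ per track.

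Finally, the curves $Q_j$ contribute at least $Np_3$ in each clean period. Summing over the clean periods and applying Lemma 3.7 to each of them, we obtain
$$|\Gamma|\ \ge\ (1-\varepsilon)L\Big(N+\frac N2(2\beta-\varepsilon)\Big)-\frac N2\,8\varepsilon L\ \ge\ (1+\beta-6\varepsilon)NL.\qquad■$$

Since $\varepsilon$ is arbitrary, Lemmas 3.6 and 3.8 prove Theorem 3.4.

With drops, a loaded vehicle can serve any site that it passes, and this construction fails. We replace the long paths by chains of short moves.

**Theorem 3.9.** *Unless P = NP, the planar swapping problem with an unbounded number of types has no polynomial approximation scheme when all objects may be dropped. This holds whether drops are confined to vertices or are allowed anywhere.*

*Proof.* Let $H$ have $n$ vertices, and partition its edges greedily into nine matchings. Put $N=n+1$ and $M=\lceil12N/\varepsilon\rceil$. There are six lanes with $N$ rails each. A step has length $p=2M$, and the rails of a lane are $\eta_1=Mp$ apart. A slot has length $MN\eta_1$. A period, of length $p'$, has one slot for each matching. The lanes are $\eta_2=Mp'$ apart, and $L=12M\eta_2$. The terminals and the depot are as before.

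There are $N$ *long types*: the vertices of $H$ and an extra type $*$. In the slot of a matching, each of the first three lanes is arranged as follows. Every edge of the matching has its own rail, to which its two ends are assigned. All remaining long types, including $*$, share one further rail.

Each long type $j$ has a *chain* in each of these lanes. For every even integer $x$ with $0\le x<L$, the chain has, on the rail of $j$, a demand of type $j$ at $x+\frac12$ and a supply of type $j$ at $x+\frac32$. It also has a *short object*, of a type used nowhere else, that must go from $x+\frac12$ to $x+\frac32$. We call these unit intervals *links*.

The left terminal has two supplies of each vertex type and three of type $*$. The right terminal has the corresponding demands. The last three lanes hold a copy of this system, with new types and with left and right interchanged.

*The yes case.* A chain can be served in two ways. It is *off* if each of its supplies of type $j$ goes back across its own link. It is *on* if type $j$ is relayed forward between links, forming with the short objects a path between the terminals. Either way costs at most $(1+\varepsilon)L$.

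In both systems, turn the chain of $j$ off in the lane given by its color, and turn all other chains on. In each slot, every rail in use carries a chain that is on. Remark 1.2 gives $OPT\le6(1+\varepsilon)NL$.

*The no case.* Let $\Gamma$ be a route with $|\Gamma|\le12NL$. Draw fences between lanes and between rails by Lemma 3.3. The dirty periods and dirty steps have total length at most $2\varepsilon L$.

The *flux* of a type in a zone at $x$ is the net number of times it is carried to the right across $x$ within that zone. Consider a lane over a clean period, or a rail over a clean step of such a period. By conservation of objects, the flux changes only at supplies and demands, whatever drops are made.

A long type of the first system therefore has a constant integer flux $c$ outside the links. On the links its flux is $c-1$ if the zone contains one of its chains, and $c$ otherwise. For a vertex type, the constants of the six lanes sum to 2. In a clean period, color each vertex of $H$ by one of the first three lanes in which its constant is smallest.

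Consider a clean step of this period. Within the zone of a rail that holds one of its chains, a long type travels a horizontal distance of at least $p(|c|+|c-1|)/2\ge p/2$. A short object has nonzero flux in its rail zone either on its own link or on all the rest of the step. It therefore travels at least 1 there, and at least $p-1$ in the second case. The second system is symmetric. Thus every chain accounts for at least $p$. Call the horizontal length of $\Gamma$ over the step, less $6Np$, the *excess*. It can be split into nonnegative terms either by load or by rail zone.

Call a vertex type *regular* in the step if its rail constants are 0 or 1 on its three rails and 0 on all others. An irregular type has excess at least $p$. A regular type has constant 0 in the lane of its color.

Suppose that the matching of the slot contains a monochromatic edge with two regular ends. Consider the zone of its rail in the lane of their color. If some short object there falls under the second case above, the zone has excess at least $p-2$. Otherwise, the two chains account for $2p$ over the links alone. Since $\Gamma$ is connected, it also crosses, within the zone, all abscissae of the step except for a set of measure 1. In both cases, the zone has excess at least $p/2-1\ge p/4$.

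Let the matching have $k$ monochromatic edges. Either $k/5$ of them have an irregular end, or $4k/5$ of them have two regular ends. So the step has excess at least $kp/5$. Averaged over the nine slots, $k/5$ is at least $\gamma_0n/18\ge\gamma_0N/36$. The dirty intervals cost our estimate at most $7N$ per unit length, and hence
$$|\Gamma|\ge(6+\gamma_0/36-14\varepsilon)NL.$$
For small $\varepsilon$, this exceeds the bound of the yes case by a constant factor. ■

## 4. OPTIMALITY OF PATCHING

Anily and Hassin close by considering final states that are not completely specified. In that spirit, give each vertex a list $B_v\subseteq S\cup\{0\}$, and require it to end with one object whose type is in $B_v$. We call this the *swapping problem with alternatives*. A list of size two expresses that one product may be substituted for another. The results of this section hold whether or not drops are allowed.

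Patching extends directly. Call $v$ *unsettled* if $a_v\notin B_v$.

**Algorithm 4.1.**

4.1.1. Compute a permutation $\tau$ of $V$ with $a_v\in B_{\tau(v)}$ for all $v$ that minimizes the sum of the distances from $v$ to $\tau(v)$. Replace it by the identity on each cycle that has no unsettled vertex.

4.1.2. Compute an $\alpha$-approximate TSP tour through the depot and the unsettled vertices.

4.1.3. Follow this tour empty, and execute each cycle of $\tau$ when it is first met.

**Theorem 4.2.** *Algorithm 4.1 produces a route of length at most $(1+\alpha)OPT$.*

*Proof.* An optimal route reaches some admissible final state. The optimal assignment for that state costs at most $OPT$ [4, Theorem 3.2], and so does $\tau$. Every route visits all unsettled vertices, so the tour costs at most $\alpha\,OPT$. It meets every nontrivial cycle of $\tau$. ■

For the matching lower bound, we need instances on which the loaded legs that can be found efficiently miss almost everything. We use a recursive composition in the spirit of Halperin and Krauthgamer [13]. See also Chekuri and Pál [9] for coverage problems on walks.

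**Lemma 4.3.** *For every $\delta>0$, one can construct from $H$, in polynomial time, a number $n$ and an acyclic digraph with nodes $s,t$, each of whose arcs has one of $n$ paints, with the following properties. Every $s$–$t$ path has exactly $n$ arcs. In the yes case, some such path shows all $n$ paints. In the no case, none shows more than $\delta n$.*

*Proof.* Let $y_0=0$ and $y_{m+1}=((1+y_m)/2)^2$. This sequence increases to 1. Choose $k\ge1$ with $y_k\ge1-\delta/2$, and put $\eta=\delta/(2k)$. Choose $R$ with $y_k^R\le\eta$, and put $\gamma=\eta/R^2$.

Let $\Omega$ consist of all tuples $(w,u_0,u_1,f,c)$, where $u_0,u_1$ are neighbors of $w$, $f:\Lambda\to\mathbb Z_2$, and $c\in\mathbb Z_2$. For $i\in\mathbb Z_2$, $u\in U$, and $\xi\in\Sigma$, let $X(i,u,\xi)$ consist of the tuples with $u_i=u$ and $c=i+f(\pi_{uw}(\xi))$. If one label is chosen for each pair $(i,u)$, the sizes of the chosen sets sum to $|\Omega|$. For a satisfying labeling, these sets partition $\Omega$.

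Let $G_0$ be one painted arc. For $\omega\in\Omega$, an *$\omega$-copy* of $G_m$ is a copy in which each paint $P$ is renamed $(\omega,P)$. We build $G_{m+1}$ in three stages. For each $(i,u,\xi)$, join in series one fresh $\omega$-copy for every $\omega\in X(i,u,\xi)$. For each $(i,u)$, join these $q$ graphs in parallel. Finally, join the results in series.

Then $G_m$ has $|\Omega|^m$ paints, and each path through it has that many arcs. In the yes case, induction gives a path showing all paints.

In the no case we claim that, for $m\le k$ and every $r\ge0$, any $r$ paths through $G_m$ together miss at least a fraction
$$y_m^r-m\eta\tag{4.1}$$
of the paints, where $0^0=1$. This is clear for $m=0$.

Consider $r$ paths through $G_{m+1}$. We may assume $r\le R$, since otherwise the claimed bound is nonpositive. The paths choose $r$ labels, with repetitions, for each $(i,u)$. Let $r_\omega$ be their total number of passages through $\omega$-copies. By induction, the fraction of paints missed is at least $\mathbb E_\omega[y_m^{r_\omega}]-m\eta$.

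By Lemma 3.2, with probability at least $1-\eta$ over $(w,u_0,u_1)$, the labels chosen for $(0,u_0)$ and for $(1,u_1)$ have disjoint projections. Fix such a triple, and let $n_\zeta$ count the chosen labels that project to $\zeta$, so that $\sum_\zeta n_\zeta=2r$. For uniform $f$, we have $r_\omega=\sum_\zeta n_\zeta\theta_\zeta$ with independent fair bits $\theta_\zeta$. By convexity,
$$\mathbb E_f[y_m^{r_\omega}]=\prod_\zeta\frac{1+y_m^{n_\zeta}}2\ \ge\ \prod_\zeta\Big(\frac{1+y_m}2\Big)^{n_\zeta}=y_{m+1}^r .$$
This proves (4.1). The case $r=1$ shows that $G_k$ has the required properties. Its size is polynomial because $k$ and $\ell$ are constants. ■

**Construction 4.4.** Let $G$ be an acyclic digraph with nodes $s\ne t$. Let $Z$ be a finite set of points containing the depot $o$, and give each arc $e$ of $G$ a location $p(e)\in Z$. The nodes of $G$ serve as types. For each arc $e=(j,j')$, put at $p(e)$ a supply of type $j'$ and an empty vertex with list $\{j,j'\}$, called the demand of $e$. Put at $o$ a supply of type $s$ and a demand of type $t$. To force visits, put at every point of $Z$ a supply and a demand of one additional type.

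The *walk* of an $s$–$t$ path $e_1,\dots,e_r$ is the sequence $o,p(e_1),\dots,p(e_r),o$.

**Lemma 4.5.** *(i) If the walk of an $s$–$t$ path visits all of $Z$, there is a route of the same length without drops. (ii) Every route determines, in polynomial time, an $s$–$t$ path such that each two consecutive points of its walk are joined by a sequence of loaded legs. Different consecutive pairs use different legs.*

*Proof.* For (i), send the $s$-object at $o$ to the demand of $e_1$, the supply of $e_i$ to the demand of $e_{i+1}$, and the supply of $e_r$ to $o$. Serve all other demands locally, and apply Remark 1.2.

For (ii), call $(j,j')$ *active* if its demand ends with type $j$. Counting the objects of each type shows that the active arcs form a unit flow from $s$ to $t$. As $G$ is acyclic, they form a path $e_1,\dots,e_r$.

The type common to $e_i$ and $e_{i+1}$ has one unit of net supply at $p(e_i)$ and one unit of net demand at $p(e_{i+1})$, and is otherwise balanced. Its legs therefore join these two points. The types $s$ and $t$ do the same for the first and last pairs. ■

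**Theorem 4.6.** *For every constant $\rho<2$, it is NP-hard to approximate within $\rho$ the planar swapping problem with alternatives, even when all lists have size at most two.*

*Proof.* Take the digraph of Lemma 4.3, and put $K=\lceil3n/\delta\rceil$. Let $o=(0,0)$. Give paint $c\in\{1,\dots,n\}$ the $2K$ grid points $\{1,\dots,K\}\times\{2c-1,2c\}$. Subdivide each arc of paint $c$ into $2K$ arcs located at these points, going out along one row and back along the other. Apply Construction 4.4.

In the yes case, Lemma 4.5(i) gives $OPT\le2Kn+6n^2\le(1+\delta)2Kn$.

In the no case, consider any route and the disjoint open discs of radius $\frac12$ about the grid points. By Lemma 4.5(ii), each occurrence of a grid point on the route's walk accounts for length at least 1 in its disc. There are $2Kn$ occurrences. At least $(1-\delta)2Kn$ grid points do not occur at all. The route must still visit them, and so has length at least 1 in each of their discs. Its length is therefore at least $(2-\delta)2Kn$. ■

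**Theorem 4.7.** *Suppose that P ≠ NP and that the metric swapping problem with lists of size at most two has a polynomial $\rho$-approximation, for a constant $\rho$. Then $\rho\ge2$, and for every $\varepsilon>0$ the metric TSP has a polynomial $(\rho-1+\varepsilon)$-approximation.*

*Proof.* Let $(Y,d)$ be a TSP instance. We may assume that distances between distinct points are positive integers bounded by a polynomial in $|Y|$. Indeed, let $T_0$ be the length of a minimum spanning tree, and round each distance up to a positive multiple of $\delta T_0/|Y|$. This preserves the triangle inequality and lengthens each tour by at most $\delta T_0$.

Fix $o\in Y$, an integer $K$, and a graph $H$. Take the digraph of Lemma 4.3. Let $Z$ consist of one copy of $Y$ for each paint, with all copies glued at $o$. Distances between different copies are measured through $o$.

Replace each arc of paint $c$ by a fresh digraph with nodes $(y,k)$, for $y\in Y$ and $0\le k\le K$. For $y'\ne y$ it has the arcs
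$$(y,k)\to(y',\,k+d(y,y')),$$
located at the point $y'$ of copy $c$. Identify $(o,0)$ and $(o,K)$ with the ends of the replaced arc. Passing through this digraph corresponds to a closed walk of length exactly $K$ in copy $c$. Apply Construction 4.4.

If $H$ is in the yes case and $Y$ has a tour of length $K$, then Lemma 4.5(i) gives $OPT\le nK$.

Conversely, split the legs of any route $\Gamma$ at $o$. Its part $\Gamma_c$ in copy $c$ is a closed walk through all of $Y$. If paint $c$ occurs $r_c$ times on the path determined by $\Gamma$, then $|\Gamma_c|\ge r_cK$ by Lemma 4.5(ii). Since $\sum_c r_c=n$,
$$|\Gamma|\ \ge\ nK+\sum_{c:\,r_c=0}|\Gamma_c|.\tag{4.2}$$
Take first for $Y$ two points at distance 1, and let $K=2$. In the no case, (4.2) gives $|\Gamma|\ge(2-\delta)nK$. Hence $\rho\ge2$.

For general $Y$, consider a statement of the form "$Y$ has a tour of length $K$ that begins with the sequence $Q$." This is an NP statement, and we *test* it as follows. Reduce it to a graph $H$ by Theorem 3.1, build the instance above, and run the $\rho$-approximation. Shortcut each $\Gamma_c$ to a tour of $Y$ and record it. Declare the statement *confirmed* if the path determined by $\Gamma$ shows more than $\delta n$ paints.

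A confirmed statement is true, by Lemma 4.3. If a true statement is not confirmed, then $|\Gamma|\le\rho nK$ and (4.2) show that some recorded tour has length at most
$$(\rho-1)K/(1-\delta).\tag{4.3}$$

For each of the polynomially many possible values of $K$, start with $Q=(o)$. Test all extensions of $Q$ by one point, move to a confirmed extension, and repeat. Stop when none is confirmed, or when $Q$ is a complete tour, which we record. Return the shortest recorded tour.

When $K$ is the optimal tour length, the current statement is always true, and so is one of its extensions. Thus we either complete an optimal tour or record one satisfying (4.3). Taking $\delta$ small proves the theorem. ■

Call the infimum of the ratios achievable in deterministic polynomial time the *threshold* of a problem. Theorems 4.2, 4.6, and 4.7, together with [6], give the following.

**Corollary 4.8.** *Suppose that P ≠ NP, and let $\alpha^*$ be the threshold of the metric TSP. The threshold of the swapping problem with alternatives is $1+\alpha^*$ in general metrics and 2 in the Euclidean plane. The same holds when all lists have size at most two.*

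## 5. FINAL REMARKS

With alternatives, patching can be improved only by improving its TSP subroutine. For the original problem we have not determined the threshold. Unless P = NP, it lies between $1+2/e-2/e^2$ and 2 in the plane without drops. With drops, the lower bound given by Theorem 3.9 is close to 1, and it would be interesting to know whether drops really make the planar problem easier to approximate.

The instances of Theorem 3.4 fit in a rectangle whose height is an arbitrarily small fraction of its length. They are thus nearly collinear, although the collinear problem is polynomial [2]. The reductions need many types, and they leave open the approximability of the planar problem when the number of types is fixed.
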